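# Tangential Regularizations of Convex Functions: The Exceptional Subspaces

Claude

*Autonomous unpublished manuscript*

The tangential regularization of a finite-valued convex function on $\mathbb R^N$ is a Moreau-Yosida regularization performed along a subspace $T$ only. We study how the regularity of the associated proximal operator $p_T$ depends on $T$. Given $q>2$, call $T$ exceptional when $p_T$ is not locally in the Sobolev space $W^{1,q}$. We show that a compact family of $k$-dimensional subspaces ($0<k<N$) is exceptional for some convex function if and only if it has zero capacity for an explicit kernel on the Grassmannian. For $2<q\le3$, the exceptional subspaces of any one function form a set of Hausdorff dimension at most $k(N-k)-3+q$. Equality holds for a typical function in the sense of Baire, and also for some strongly convex function whose first-order remainder is at most quadratic at each point.

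*Keywords:* Tangential regularization, proximal operator, growth conditions, capacity, Hausdorff dimension.

*Mathematics Subject Classification:* 26B25, 52A41, 31C15, 90C31.

## 1. Introduction

Let $\varphi$ be a finite-valued convex function on $\mathbb R^N$ and let $g_0\in\partial\varphi(z_0)$. Lemaréchal and Sagastizábal [12] introduced the tangential regularization

$$\phi_T(x):=\min_{y\in x+T}\Big\{\varphi(y)-\langle g_0,y\rangle+\tfrac12\|x-y\|^2\Big\},\tag{1}$$

whose unique minimizer $p_T(x)$ defines the tangential proximal operator. Their $T$ is the tangent cone to $\partial\varphi(z_0)$ at $g_0$. When $g_0\in\operatorname{ri}\partial\varphi(z_0)$, this cone is the subspace $V$ parallel to $\partial\varphi(z_0)$. Suppose that $\varphi$ is strongly convex and satisfies at $z=z_0$ the growth condition

$$\exists\,\varepsilon,C>0:\quad\|h\|\le\varepsilon\ \Rightarrow\ \varphi(z+h)\le\varphi(z)+\varphi'(z;h)+\tfrac C2\|h\|^2 .\tag{2}$$

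Then $\|p_V(x)-z_0\|=O(\|x-z_0\|)$ by Corollary 4.3 of [12], and that paper asks whether the operator is Lipschitzian.

The choice $T=V$ is not the only one that removes the kink. For any subspace $T$ we have $\partial\phi_T(z_0)=(\partial\varphi(z_0)-g_0)\cap T^\perp$. Hence $\phi_T$ is differentiable at $z_0$ as soon as $T^\perp\cap V=\{0\}$, and an open dense set of subspaces of dimension $\dim V$ has this property. One may therefore hope to improve $p_T$ by moving $T$. This leads to our question: *for which families of subspaces can one and the same convex function have an irregular $p_T$?*

A single kink shows what to expect. In the plane, take $\varphi=|\langle n,\cdot\rangle|$, $g_0=0$ and $T=\mathbb Re$, with unit vectors $n,e$ and $\sigma:=|\langle n,e\rangle|>0$. On a strip of width $2\sigma^2$ around the kink, $p_T$ is an oblique projector of norm $1/\sigma$. Each unit length of the kink thus contributes $2\sigma^{2-q}$ to $\int\|Dp_T\|^q$. This suggests that the Sobolev norm of $p_T$, as a function of $T$, behaves like a potential generated by the kinks. We will see that this picture is right for all finite-valued convex functions, in every dimension.

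Section 2 introduces the relevant kernel and studies the sets on which its potentials can be infinite. Section 3 contains the main result, Theorem 3.4: every exceptional set is of this kind, and every compact set of this kind lies in an exceptional set. Section 4 draws the consequences. It gives the sharp Hausdorff dimension of the exceptional set, shows that (2) does not reduce it, and treats a curve of subspaces, for which dimension alone gives the wrong prediction. In particular, the question of [12] has a negative answer, even if $T$ is allowed to move.

Earlier work on such minimizers keeps $T$ fixed. Hölder continuity with exponent $1/2$ is a standard consequence of quadratic growth [3]. Tangency to $V^\perp$ at the reference point is proved in [11], and smoothness is obtained in [4] under tilt stability and further assumptions. Closer to our point of view are [7], on the directions of the flat pieces of a convex surface, and [1], on the smoothness of Minkowski sums under generic rotations. We know of no earlier description of the exceptional subspaces for (1). The tools that we borrow are credited where they appear.

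Throughout, $\varphi$ is finite-valued and convex, and $T$ is a subspace; general cones are not considered. Subtracting a linear function from $\varphi$, we assume $g_0=0$. We fix $1\le k\le N-1$ and denote by $G$ the manifold of $k$-dimensional subspaces, of dimension $d:=k(N-k)$. The compact set of subspaces of all dimensions is $\mathcal S$. The orthogonal projector onto $E$ is $P_E$, matrices carry the operator norm, and the distance in $\mathcal S$ is $\|P_E-P_{E'}\|$. Balls $B(a,r)$ are open, and $\dim_H$ is the Hausdorff dimension. For $q>2$, the *exceptional set* of $\varphi$ is

$$\mathcal E_q(\varphi):=\{T\in G:\ p_T\notin W^{1,q}_{\rm loc}(\mathbb R^N)\}.$$

It increases with $q$.

## 2. On the geometry of pairs of subspaces

No convex function appears in this section. For $T\in G$ and $E\in\mathcal S$, set

$$\sigma(T,E):=\min\{\|P_Te\|:e\in E,\ \|e\|=1\},\qquad\Delta(T,E):=\det\big(P_EP_T|_E\big),$$

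both numbers being $1$ when $E=\{0\}$. The eigenvalues of $P_EP_T|_E$ lie in $[0,1]$, and the least of them is $\sigma^2$. Thus $\Delta\le\sigma^2$. Moreover $\Delta>0$ exactly when $\sigma>0$, which requires $\dim E\le k$. For $q>2$, our kernel is

$$\kappa_q(T,E):=\begin{cases}\Delta(T,E)\,\sigma(T,E)^{-q}&\text{if }\Delta(T,E)>0,\\0&\text{if not.}\end{cases}\tag{3}$$

It is finite, lower semicontinuous and invariant under simultaneous rotations, and $\kappa_q\le\sigma^{2-q}$.

To a symmetric matrix $R$ with $0\le R\le I$ we associate $K(R):=I-R+P_TR$. We first consider the case where $R$ is a projector.

**Proposition 2.1.** *We have $\det K(P_E)=\Delta(T,E)$. When this number is positive, $\Pi_E:=P_{E^\perp}K(P_E)^{-1}$ has norm $1/\sigma(T,E)$. When it is zero, $P_{E^\perp}\operatorname{adj}K(P_E)=0$, where adj denotes the adjugate.*

**Proof.** In the decomposition $E\oplus E^\perp$, write

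$$P_T=\begin{pmatrix}A&B^\top\\B&*\end{pmatrix},\qquad K(P_E)=\begin{pmatrix}A&0\\B&I\end{pmatrix}.$$

The determinant is $\det A=\Delta$. If $A$ is invertible, the rows of $\Pi_E$ along $E$ vanish and the others form $(-BA^{-1}\ \ I)$. Since $P_T^2=P_T$ gives $B^\top B=A-A^2$, we obtain

$$\|\Pi_E\|^2=1+\|BA^{-1}\|^2=1+\|A^{-1}-I\|=\sigma^{-2}.$$

If $A$ is singular, the range of $\operatorname{adj}K(P_E)$ lies in $\ker K(P_E)$. Let $h+P_T\xi=0$ with $h\in E^\perp$ and $\xi\in E$. Taking the scalar product with $\xi$ gives $P_T\xi=0$, hence $h=0$. So $\ker K(P_E)\subset E$. $\square$

The general case reduces to this one. The next result is a variant of the classical fact that a weighted least-squares solution is a convex combination of basic solutions; see [2].

**Proposition 2.2.** *Let $R$ have orthonormal eigenvectors $f_1,\dots,f_N$ and eigenvalues $r_j\in[0,1]$. For $J\subset\{1,\dots,N\}$, set*

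$$E_J:=\operatorname{span}\{f_j:j\in J\},\qquad\lambda_J:=\prod_{j\in J}r_j\prod_{j\notin J}(1-r_j),$$

*so that $\sum_J\lambda_J=1$. Then $\det K(R)\ge0$ and, when $K(R)$ is invertible,*

$$\|(I-R)K(R)^{-1}\|^q\det K(R)\le\sum_J\lambda_J\,\kappa_q(T,E_J).\tag{4}$$

**Proof.** Work in the basis $(f_j)$. The $j$-th column of $K(R)$ is $(1-r_j)f_j+r_jP_Tf_j$, so $\det K(R)$ is affine in each $r_j$. The $i$-th row of $\operatorname{adj}K(R)$ does not depend on $r_i$ and is affine in each of the other eigenvalues. Hence $(I-R)\operatorname{adj}K(R)$ is also affine in each $r_j$.

A function on $[0,1]^N$ that is affine in each variable is the average of its values at the vertices, with weights $\lambda_J$. Writing $\Delta_J:=\Delta(T,E_J)$, we get from Proposition 2.1

$$\det K(R)=\sum_J\lambda_J\Delta_J,\qquad(I-R)\operatorname{adj}K(R)=\sum_{J:\,\Delta_J>0}\lambda_J\Delta_J\,\Pi_{E_J}.$$

Thus $(I-R)K(R)^{-1}$ is a convex combination of the $\Pi_{E_J}$, with weights $\lambda_J\Delta_J/\det K(R)$. The convexity of $\|\cdot\|^q$ gives (4). $\square$

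The *potential* of a finite positive Borel measure $\nu$ on $\mathcal S$ is the lower semicontinuous function

$$U_q^\nu(T):=\int\kappa_q(T,E)\,d\nu(E).$$

As in potential theory, we call a subset of $G$ *$q$-polar* if some $U^\nu_q$ is identically $+\infty$ on it. We say that a compact set has *zero $q$-capacity* if it carries no probability measure $\mu$ such that

$$\sup_{E\in\mathcal S}\int\kappa_q(T,E)\,d\mu(T)<+\infty .\tag{5}$$

Fubini's theorem shows that

$$\text{if $\mu$ satisfies (5), every potential $U_q^\nu$ is finite $\mu$-almost everywhere.}\tag{6}$$

The converse below is an analogue of Evans' theorem [5], with a minimax proof in the manner of [8].

**Proposition 2.3.** *A compact set $\mathcal K\subset G$ is $q$-polar if and only if it has zero $q$-capacity. In this case, $U_q^\nu\equiv+\infty$ on $\mathcal K$ for some $\nu$ of the form $\sum_jw_j\delta_{E_j}$, with $w_j>0$ and $\sum_jw_j<+\infty$.*

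**Proof.** Necessity follows from (6). Conversely, let $\mathcal K\ne\emptyset$ have zero capacity and fix $M>0$. The set $\mathcal P$ of probability measures on $\mathcal K$ is convex and weakly compact. Each function

$$\mu\mapsto\int\min\{\kappa_q(T,E),n\}\,d\mu(T)\qquad(E\in\mathcal S,\ n\in\mathbb N)$$

is affine and lower semicontinuous on $\mathcal P$. By assumption, the open sets where these functions exceed $M$ cover $\mathcal P$. Finitely many of them suffice, corresponding to $E_1,\dots,E_m$ say.

Apply the minimax theorem [15] to the convex combinations of these $m$ functions. One combination is at least $M$ on the whole of $\mathcal P$, in particular at the Dirac masses. This gives a finitely supported probability measure $\nu_M$ with $U_q^{\nu_M}\ge M$ on $\mathcal K$. Take $\nu:=\sum_{l\ge1}2^{-l}\nu_{4^l}$. $\square$

We now measure the polar sets. The upper bound follows Kaufman's argument for projections [10].

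**Proposition 2.4.** *Let $2<q\le3$.*

(i) *A $q$-polar set has Hausdorff dimension at most $d-3+q$.*

(ii) *There is a compact $q$-polar set $\mathcal K_q$ of dimension $d-3+q$. The sets $\mathcal K_q$ can be chosen to contain a prescribed $V\in G$, with $\mathcal K_3=G$.*

**Proof.** [(i)] Suppose that the Borel set $\{U_q^\nu=+\infty\}$ has dimension greater than some $s>d-3+q$. By Frostman's lemma (Theorem 8.8 in [13]), it carries a probability measure $\mu$ with $\mu(B(T,r))\le Cr^s$ for all $T$ and $r$. We will show that

$$\mu\{T:\sigma(T,E)\le\varepsilon\}\le C'\varepsilon^{s+1-d}\quad\text{for }0<\varepsilon<1\text{ and }1\le\dim E\le k,\tag{7}$$

with $C'$ independent of $E$. Since $\kappa_q\le\sigma^{2-q}$ and $q-2<s+1-d$, summation over dyadic values of $\varepsilon$ then gives (5); for the remaining $E$, the kernel equals $0$ or $1$. This contradicts (6).

Enlarging $E$ decreases $\sigma$, so it suffices to prove (7) when $\dim E=k$. Consider the pairs $(L,T')$, where $L$ is a line in $E$ and $T'\in G$ is orthogonal to $L$. They form a compact manifold of dimension $(k-1)+k(N-1-k)=d-1$. Its image $\mathcal Z_E$ in $G$ can therefore be covered by $O(\varepsilon^{1-d})$ balls of radius $\varepsilon$. By rotation invariance, this bound is uniform in $E$.

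Now let $\|P_Te\|\le\varepsilon$ for some unit vector $e\in E$. A plane rotation $\rho$ with $\|\rho-I\|\le\sqrt2\,\varepsilon$ sends $P_{T^\perp}e/\|P_{T^\perp}e\|$ to $e$. Then $\rho T\in\mathcal Z_E$ and $\|P_{\rho T}-P_T\|\le3\varepsilon$. The set in (7) is thus covered by $O(\varepsilon^{1-d})$ balls of radius $4\varepsilon$, which proves (7).

[(ii)] Choose an orthonormal basis $(e_i)$ with $V=\operatorname{span}\{e_1,\dots,e_k\}$. The graphs $T_Z:=\{(v,Zv):v\in\mathbb R^k\}$, where $Z$ is an $(N-k)\times k$ matrix, form a chart of $G$. The subspace $T_Z$ has the basis $b_i:=(e_i,Ze_i)$. For $t\in[0,1]$, let $E_t$ be spanned by the orthogonal vectors

$$f_1:=te_1-e_{k+1},\qquad f_j:=e_j\quad(2\le j\le k).$$

The matrix $(\langle b_i,f_j\rangle)$ is triangular, with first row $(t-Z_{11},0,\dots,0)$ and the other diagonal entries equal to $1$. The two subspaces having the same dimension, $\sigma$ is symmetric in them, so

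$$\Delta(T_Z,E_t)=\frac{(t-Z_{11})^2}{(1+t^2)\det(I+Z^\top Z)},\qquad\sigma(T_Z,E_t)\le\frac{\|P_{E_t}b_1\|}{\|b_1\|}\le|t-Z_{11}|.$$

For bounded $Z$ and $t\neq Z_{11}$, this gives $\kappa_q(T_Z,E_t)\ge c|t-Z_{11}|^{2-q}$ with $c>0$.

Put $s:=q-2$. Let $C_s\subset[0,1]$ be the self-similar set generated by the two homotheties of ratio $2^{-1/s}$ centered at $0$ and $1$. It has dimension $s$ and contains $0$. Its natural measure $\lambda$ has no atoms, and $\lambda([\tau-r,\tau+r])\ge r^s/2$ for $\tau\in C_s$ and $r\le1$. Hence $\int|t-\tau|^{-s}d\lambda(t)=+\infty$ for all $\tau\in C_s$. The image of $\lambda$ under $t\mapsto E_t$ therefore has infinite potential on

$$\mathcal K_q:=\{T_Z:\ Z_{11}\in C_s,\ |Z_{ij}|\le1\text{ for all }i,j\}.$$

This set contains $V$ and has dimension $d-1+s$. For $q=3$ it has nonempty interior, so finitely many rotated copies of it cover $G$. Adding the corresponding measures shows that $G$ is $3$-polar. $\square$

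## 3. On the derivative of the tangential proximal operator

We return to (1), with $g_0=0$. Its optimality condition is

$$y=p_T(x)\iff x=y+P_Tg\quad\text{for some }g\in\partial\varphi(y).\tag{8}$$

Our aim is to compare $\int\|Dp_T\|^q$ with a potential, from above and from below.

### 3.1. Preliminary estimates

The following facts are elementary consequences of monotonicity, and we claim no novelty for them. They explain why only the exponents $q>2$ are of interest.

**Lemma 3.1.** (i) *When $x$ stays bounded, so do $y$ and $g$ in (8), uniformly in $T$.*

(ii) *For every $T$, the operator $p_T$ is continuous and belongs to $W^{1,2}_{\rm loc}$.*

(iii) *If $\varphi_n\to\varphi$ locally uniformly and $T_n\to T$, the corresponding operators converge to $p_T$ locally uniformly.*

**Proof.** [(i)] Put $v:=x-y=P_Tg$ and take $g_x\in\partial\varphi(x)$. Monotonicity gives $\|v\|^2=\langle g,x-y\rangle\le\langle g_x,x-y\rangle$, hence $\|v\|\le\|g_x\|$. The claim follows because $\partial\varphi$ is bounded on bounded sets.

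[(ii)] For two points $x,x'$, monotonicity gives

$$\|v-v'\|^2=\langle v-v',g-g'\rangle\le\langle x-x',g-g'\rangle .$$

By (i), $v$ is continuous. Along a line $x(s)=x_0+se$ with $\|e\|=1$, the same inequality yields, for $s_0<\dots<s_m$,

$$\sum_i\frac{\|v(s_{i+1})-v(s_i)\|^2}{s_{i+1}-s_i}\le\langle e,g(s_m)-g(s_0)\rangle .$$

By F. Riesz's criterion, $v$ is absolutely continuous on every segment, and the integral of its squared derivative is bounded uniformly over the segments in a given ball. Hence $v\in W^{1,2}_{\rm loc}$.

[(iii)] The $\varphi_n$ are equi-Lipschitzian on bounded sets, so the bounds in (i) are uniform in $n$. Let $x_n\to x$, with associated $(y_n,g_n)$. By Theorem 24.5 in [14], every cluster point of $(y_n,g_n)$ satisfies (8). Hence $y_n\to p_T(x)$. $\square$

### 3.2. Bounding the derivative from above

The point of the next result is that a single measure serves for all subspaces. It records the directions in which $\varphi$ bends, much as the flag measures of [9] do for a convex body.

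**Theorem 3.2.** *For every finite-valued convex function $\varphi$, there is a finite measure $\nu$ on $\mathcal S$ with the following property. To each ball $B$ corresponds a constant $C_B$ such that*

$$\int_B\|Dp_T(x)\|^q\,dx\le C_B\,U^\nu_q(T)\qquad\text{for all }T\in G\text{ and }q>2 .\tag{9}$$

**Proof.** We use Minty's parametrization. Let $\pi$ be the ordinary proximal operator of $\varphi$. The pairs $(\pi(z),z-\pi(z))$ describe the graph of $\partial\varphi$, and $I-\pi$ is the nonexpansive gradient of a convex function. Thus $R(z):=I-D\pi(z)$ exists for almost every $z$, is symmetric, and satisfies $0\le R(z)\le I$. Choose its eigenvectors measurably. With the notation of Proposition 2.2, define

$$\nu:=\int_{\mathbb R^N}e^{-\|z\|}\sum_J\lambda_J(z)\,\delta_{E_J(z)}\,dz .$$

Fix $T$ and consider the Lipschitzian mapping

$$F(z):=\pi(z)+P_T(z-\pi(z)).$$

By (8) we have $p_T\circ F=\pi$. By Lemma 3.1 (i), applied with $z=y+g$, there is a ball $B'$ independent of $T$ such that $B\subset F(B')$.

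Let $A$ be the set of those $z\in B'$ where $R(z)$ exists as above and $K:=DF(z)=K(R(z))$ is invertible. By the area formula [6], $F(B'\setminus A)$ is negligible. So almost every point of $B$ lies in $F(A)$.

We claim that, for $z\in A$, the operator $p_T$ is differentiable at $F(z)$, with

$$Dp_T(F(z))=(I-R(z))K^{-1}.$$

Indeed, for small $\xi$, the continuous mapping

$$h\mapsto h-K^{-1}\big(F(z+h)-F(z)-\xi\big)=K^{-1}\xi+o(\|h\|)$$

sends the closed ball of center $0$ and radius $2\|K^{-1}\xi\|$ into itself. Brouwer's theorem gives a fixed point $h=K^{-1}\xi+o(\|\xi\|)$, for which $F(z+h)=F(z)+\xi$. Then

$$p_T(F(z)+\xi)=\pi(z+h)=\pi(z)+(I-R(z))K^{-1}\xi+o(\|\xi\|),$$

as claimed. By Lemma 3.1 (ii), this derivative agrees almost everywhere with the weak one.

The area formula and (4) now give

$$\int_B\|Dp_T\|^q\le\int_A\|(I-R)K^{-1}\|^q\det K\,dz\le\int_{B'}\sum_J\lambda_J(z)\,\kappa_q(T,E_J(z))\,dz .$$

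This is (9), with $C_B:=\sup_{z\in B'}e^{\|z\|}$. $\square$

### 3.3. Bounding the derivative from below

For the converse, we insert small kinks of prescribed directions into the graph of a strongly convex function. Let $f$ be finite-valued and convex, let $0<\varepsilon\le1$, and set $\varphi_0:=f+\frac\varepsilon2\|\cdot\|^2$. Consider countably many disjoint balls $B(a_j,2r_j)$ with $r_j\le1$, on each of which $f$ is affine. Given $E_j\in\mathcal S$, put $\gamma_j:=\nabla\varphi_0(a_j)$ and

$$\ell_j(y):=\varphi_0(a_j)+\langle\gamma_j,y-a_j\rangle+\varepsilon\Big(\frac{r_j^2}8+\frac{r_j}4\|P_{E_j}(y-a_j)\|\Big),\qquad\varphi:=\max\{\varphi_0,\sup_j\ell_j\}.$$

**Lemma 3.3.** *The convex function $\varphi$ has the following properties.*

(i) *$\varphi_0\le\varphi\le\varphi_0+\sup_jr_j^2$. If $z$ lies in none of the balls $B(a_j,2r_j)$, then $\varphi\le\varphi_0+\|\cdot-z\|^2$.*

(ii) *If $\varphi_0$ satisfies (2) at every point, so does $\varphi$.*

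(iii) *For every $T\in G$ there are disjoint open sets $X_j\subset B(a_j,\|\gamma_j\|+r_j)$ such that $p_T(X_j)\subset B(a_j,r_j)$ and*

$$\int_{X_j}\|Dp_T\|^q=\omega_N\,(\varepsilon r_j/4)^N\,\kappa_q(T,E_j)\qquad\text{for all }q>2,$$

*where $\omega_N$ is the volume of the unit ball.*

**Proof.** [(i)] With $\rho:=\|y-a_j\|$, strong convexity gives

$$\ell_j(y)-\varphi_0(y)\le\varepsilon\big(r_j^2/8+r_j\rho/4-\rho^2/2\big).$$

The right-hand side is negative for $\rho\ge r_j$ and never exceeds $r_j^2$. Thus $\varphi=\varphi_0$ outside the balls $B(a_j,r_j)$, while $\varphi=\max\{\varphi_0,\ell_j\}\le\varphi_0+r_j^2$ on $B(a_j,2r_j)$. If $y\in B(a_j,r_j)$ and $z\notin B(a_j,2r_j)$, then $r_j\le\|y-z\|$. Both claims follow.

[(ii)] At a point outside the balls $B(a_j,2r_j)$, the second claim in (i) shows that $\varphi$ has the same value and directional derivatives as $\varphi_0$, and inherits (2). Inside such a ball, $\varphi=\max\{\varphi_0,\ell_j\}$. The function $\ell_j$ satisfies (2) everywhere, since its remainder vanishes at the points of $a_j+E_j^\perp$ and it is smooth elsewhere. Finally, (2) is preserved by finite maxima.

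[(iii)] If $\Delta(T,E_j)=0$, take $X_j:=\emptyset$. Otherwise, observe that for $\rho<r_j/2$ we have $\ell_j(y)-\varphi_0(y)\ge\varepsilon(r_j^2/8-\rho^2/2)>0$. So $\varphi=\ell_j$ on $B(a_j,r_j/2)$.

Take $h\in E_j^\perp$ and $\xi\in E_j$ with $\|h+\xi\|<\varepsilon r_j/4$. Then $\gamma_j+\xi\in\partial\varphi(a_j+h)$, and (8) gives

$$p_T\big(a_j+P_T\gamma_j+K(P_{E_j})(h+\xi)\big)=a_j+h .$$

Hence $Dp_T=\Pi_{E_j}$ on the open set

$$X_j:=a_j+P_T\gamma_j+K(P_{E_j})\,B(0,\varepsilon r_j/4).$$

Proposition 2.1 gives both the volume of $X_j$ and the norm of $\Pi_{E_j}$. The stated location of $X_j$ follows from $\|K(P_{E_j})\|\le2$. These sets are disjoint because their images under $p_T$ are. $\square$

Let $\nu=\sum_jw_j\delta_{E_j}$ be a finite measure, with the $w_j>0$ in nonincreasing order, and let $f$ be affine on a ball $\Omega$. Set $r_j:=\tau w_j^{1/N}$. For small $\tau>0$, the balls $B(a_i,4r_i)$ have total volume less than that of the ball $\frac12\Omega$, concentric with $\Omega$ and of half its radius. We can therefore choose successively

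$$a_j\in\tfrac12\Omega\setminus\bigcup_{i<j}B(a_i,4r_i).$$

The balls $B(a_j,2r_j)$ are then disjoint and contained in $\Omega$. We refer to this construction as *inserting $\nu$ in $\Omega$*. By Lemma 3.3, it changes $\varphi_0$ by an arbitrarily small amount. It also provides a constant $c>0$ and, for each $T$, a bounded open set $X=\bigcup_jX_j\subset p_T^{-1}(\Omega)$ such that

$$\int_X\|Dp_T\|^q\ge c\,U_q^\nu(T)\qquad\text{for all }q>2 .\tag{10}$$

Putting the two bounds together, we obtain our main result.

**Theorem 3.4.** *Let $q>2$. For every finite-valued convex function $\varphi$, the set $\mathcal E_q(\varphi)$ is $q$-polar. For a compact set $\mathcal K\subset G$, the following statements are equivalent:*

(i) *there is a finite-valued convex function $\varphi$ with $\mathcal K\subset\mathcal E_q(\varphi)$;*

(ii) *$\mathcal K$ is $q$-polar;*

(iii) *$\mathcal K$ has zero $q$-capacity.*

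*Moreover, any countable union of such compact sets is contained in some $\mathcal E_q(\varphi)$.*

**Proof.** If $U_q^\nu(T)<+\infty$ for the measure of Theorem 3.2, then (9) and Lemma 3.1 (ii) give $p_T\in W^{1,q}_{\rm loc}$. So $\mathcal E_q(\varphi)$ is $q$-polar, and (i) implies (ii). Proposition 2.3 shows that (ii) and (iii) are equivalent, and that they provide an atomic measure $\nu$ with infinite potential on $\mathcal K$. Insert $\nu$ in the unit ball, with $f=0$; then (10) gives (i). For a countable union, add the corresponding atomic measures with small enough positive weights. $\square$

## 4. The size of the exceptional set

We give the space of finite-valued convex functions the topology of locally uniform convergence, for which it is completely metrizable. A property is *typical* if it holds on a dense $G_\delta$ subset.

Propositions 2.3 and 2.4 provide an atomic measure for each rational $q\in\,]2,3]$. Adding these with small weights, we fix once and for all a finite atomic measure $\bar\nu$ such that

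$$U_q^{\bar\nu}\equiv+\infty\ \text{ on }\mathcal K_q\quad\text{for every rational }q\in\,]2,3].\tag{11}$$

**Theorem 4.1.** *Every finite-valued convex function $\varphi$ satisfies*

$$\dim_H\mathcal E_q(\varphi)\le k(N-k)-3+q\qquad\text{for }2<q\le3 .\tag{12}$$

*For a typical $\varphi$, equality holds for all these $q$ simultaneously, and $\mathcal E_3(\varphi)=G$.*

**Proof.** The bound follows from Theorem 3.4 and Proposition 2.4 (i). For the second statement, consider

$$J_q(\varphi,T):=\int_{p_T^{-1}(B(0,1))}\|Dp_T\|^q .$$

By (8), the domain of integration is bounded, so $J_q(\varphi,T)=+\infty$ implies $T\in\mathcal E_q(\varphi)$.

The function $J_q$ is lower semicontinuous. Indeed, let $(\varphi_n,T_n)\to(\varphi,T)$, with operators $p_n$, and let $O$ be an open set relatively compact in $p_T^{-1}(B(0,1))$. By Lemma 3.1 (iii), $p_n\to p_T$ uniformly on $O$, and $p_n(O)\subset B(0,1)$ for large $n$. Weak lower semicontinuity of the $L^q$ norm gives $\int_O\|Dp_T\|^q\le\liminf J_q(\varphi_n,T_n)$. It remains to let $O$ exhaust the domain.

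Since $\mathcal K_q$ is compact, the set

$$\mathcal O_{q,M}:=\{\varphi:\ J_q(\varphi,T)>M\text{ for all }T\in\mathcal K_q\}$$

is therefore open. For rational $q$ it is also dense. To see this, approximate a given function by $f+\frac\varepsilon2\|\cdot\|^2$ with $f$ polyhedral. Then $f$ is affine on some ball $\Omega\subset B(0,1)$. Inserting $\bar\nu$ in $\Omega$ makes $J_q$ infinite on $\mathcal K_q$, by (10) and (11).

On the intersection of the $\mathcal O_{q,M}$, over rational $q$ and integer $M$, we have $\mathcal K_q\subset\mathcal E_q(\varphi)$ for all rational $q\in\,]2,3]$. This gives $\mathcal E_3(\varphi)=G$ and equality in (12) for such $q$. The other exponents follow because $\mathcal E_q(\varphi)$ increases with $q$. $\square$

In particular, for any given $\varphi$, almost every $T$ has $p_T\in W^{1,q}_{\rm loc}$ for all $q<3$. One might expect more from the assumptions of [12], at least near the reference point. The next result shows that they bring no improvement, and that the subspace $V$ can be among the worst choices.

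**Theorem 4.2.** *Let $V\in G$. There is a finite-valued strongly convex function $\varphi$, satisfying (2) at every point, such that $\partial\varphi(0)$ is a ball of $V$ centered at $0$ and, for every open neighborhood $W$ of $0$:*

(i) *$p_V\notin W^{1,q}(W)$ for every $q>2$;*

(ii) *$p_T\notin W^{1,3}(W)$ for every $T\in G$;*

(iii) *for $2<q\le3$, the set of $T\in G$ with $p_T\notin W^{1,q}_{\rm loc}(W)$ has dimension $k(N-k)-3+q$.*

**Proof.** Choose the sets $\mathcal K_q$ in (11) so that they contain $V$. Take a unit vector $e\in V^\perp$, write $u:=\langle e,y\rangle$, and set

$$f(y):=\max\Big\{\|P_Vy\|,\ \sup_{n\ge1}\,(2^{1-n}u-4^{-n})\Big\},\qquad\varphi_0:=f+\tfrac12\|\cdot\|^2 .$$

The affine functions in this formula are tangents to $u^2$, so

$$\|P_Vy\|\le f(y)\le\|P_Vy\|+u^2 .$$

Hence $f$ satisfies (2) where $u=0$, and $\partial f(0)$ is the closed unit ball of $V$. Where $u\ne0$, $f$ is locally a finite maximum of functions satisfying (2). Thus $\varphi_0$ satisfies (2) everywhere.

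Near $2^{-n}e$, the function $f$ coincides with the $n$-th tangent. Choose disjoint balls $\Omega_n$, centered at these points and not containing $0$, on which this is so. Insert $\bar\nu$ in every $\Omega_n$. Lemma 3.3 applies to the whole resulting family of balls. It gives a convex function $\varphi_1$ that satisfies (2) everywhere, with $\partial\varphi_1(0)=\partial f(0)$.

On $\Omega_n$, both $y$ and $\nabla\varphi_0(y)$ are $O(2^{-n})$. By Lemma 3.3 (iii), the set $X$ in (10) associated with $\Omega_n$ therefore lies in a ball of center $0$ and radius $O(2^{-n})$. By (11), $\|Dp_T\|^q$ is not integrable on any neighborhood of $0$ when $q$ is rational and $T\in\mathcal K_q$. Together with (12) and monotonicity in $q$, this proves (i)–(iii) for $\varphi_1$.

Finally, set $\varphi:=2\varphi_1+\frac12\|\cdot\|^2$, which is strongly convex and still satisfies (2) everywhere. By (8), its operator is $x\mapsto p_T(x-\frac12P_Tx)$, where $p_T$ is that of $\varphi_1$. This invertible linear change of variable preserves (i)–(iii). $\square$

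For this function, no tangential proximal operator with $T\in G$ is Lipschitzian near $z_0=0$, although the radial estimate of [12] holds for $p_V$.

Theorem 3.4 contains more than a count of dimensions. It also applies when $T$ is confined to a thin family, on which (12) gives no information. We illustrate this with $k=1$ and the curve of lines

$$T_t:=\mathbb R\,(1,t,\dots,t^{N-1}),\qquad t\in\mathbb R .$$

Recall that a compact set $A\subset\mathbb R$ has zero Riesz capacity of order $\alpha$ if it carries no probability measure $\mu$ with $\sup_{\tau\in\mathbb R}\int|t-\tau|^{-\alpha}d\mu(t)<+\infty$.

**Corollary 4.3.** *Let $k=1$, $q>2$ and $\alpha:=(N-1)(q-2)$. For a compact set $A\subset\mathbb R$, the family $\{T_t:t\in A\}$ lies in some $\mathcal E_q(\varphi)$ if and only if $A$ has zero Riesz capacity of order $\alpha$.*

*If $q<2+\frac1{N-1}$, then for each $\varphi$ we have $T_t\notin\mathcal E_q(\varphi)$ for almost every $t$. If $q=2+\frac1{N-1}$, there is a $\varphi$ with $T_t\in\mathcal E_q(\varphi)$ for every $t$.*

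**Proof.** Let $A\subset[-L,L]$. We show that a probability measure on $A$ satisfies (5) exactly when its Riesz potential is bounded. Only the lines $E=\mathbb Rn$, $\|n\|=1$, matter in (5). For them, $\kappa_q=\sigma^{2-q}$ when $\sigma>0$, and

$$\sigma(T_t,E)=\frac{|Q(t)|}{\|(1,t,\dots,t^{N-1})\|},\qquad Q(t):=\sum_in_it^{i-1}.$$

Factor $Q(t)=a\prod_i(t-\tau_i)$, with at most $N-1$ complex roots. Then $1=\|n\|\le|a|\prod_i(1+|\tau_i|)$. Distinguishing the cases $|\tau_i|\le2L+1$ and $|\tau_i|>2L+1$, we find

$$|t-\tau_i|\ge\frac{1+|\tau_i|}{2L+2}\,\min\{1,|t-\operatorname{Re}\tau_i|\}\qquad\text{for }|t|\le L .$$

Consequently $\kappa_q(T_t,E)\le C\big(1+\sum_i|t-\operatorname{Re}\tau_i|^{-\alpha}\big)$, with $C$ independent of $E$. A bounded Riesz potential thus implies (5).

Conversely, take $Q$ proportional to $(t-\tau)^{N-1}$. Then $\kappa_q(T_t,E)\ge|t-\tau|^{-\alpha}$ for $t\ne\tau$. A measure satisfying (5) therefore has no atoms (let $\tau$ approach an atom), and its Riesz potential is bounded. The first statement now follows from Theorem 3.4.

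If $\alpha<1$, Lebesgue measure on $[-L,L]$ has a bounded Riesz potential, and we conclude with (6) and (9). If $\alpha=1$, every compact interval has zero capacity, as is seen by integrating the potential with respect to $\tau$. The last statement of Theorem 3.4 then applies. $\square$

In the plane, a compact family of directions can thus be exceptional precisely when it has zero Riesz capacity of order $q-2$. In higher dimension, the position of the family matters as well as its size. For $N\ge3$ and $2<q<2+\frac1{N-1}$, the set $\mathcal K_q$ can be exceptional and has dimension greater than $1$, whereas no arc of the curve $T_t$ can be exceptional. We have not determined whether every $q$-polar set lies in an exceptional set when no compactness is assumed.

## References

[1] I. Belegradek and Z. Jiang: Smoothness of Minkowski sum and generic rotations, arXiv:1607.02753 (2016).

[2] A. Ben-Tal and M. Teboulle: A geometric property of the least squares solution of linear equations, Linear Algebra and its Applications, 139 (1990) 165–170.

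[3] J.F. Bonnans and A. Shapiro: Perturbation Analysis of Optimization Problems, Springer-Verlag, 2000.

[4] A.C. Eberhard, Y. Luo and S. Liu: On partial smoothness, tilt stability and the VU-decomposition, arXiv:1602.07768 (2016).

[5] G.C. Evans: Potentials and positively infinite singularities of harmonic functions, Monatshefte für Mathematik und Physik, 43 (1936) 419–424.

[6] L.C. Evans and R.F. Gariepy: Measure Theory and Fine Properties of Functions, CRC Press, 1992.

[7] G. Ewald, D.G. Larman and C.A. Rogers: The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika, 17 (1970) 1–20.

[8] B. Fuglede: Le théorème du minimax et la théorie fine du potentiel, Annales de l'Institut Fourier, 15 (1965) 65–88.

[9] D. Hug, J. Rataj and W. Weil: A product integral representation of mixed volumes of two convex bodies, Advances in Geometry, 13 (2013) 633–662.

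[10] R. Kaufman: On Hausdorff dimension of projections, Mathematika, 15 (1968) 153–155.

[11] C. Lemaréchal, F. Oustry and C. Sagastizábal: The U-Lagrangian of a convex function, Transactions of the American Mathematical Society, 352 (2000) 711–729.

[12] C. Lemaréchal and C. Sagastizábal: More than first-order developments of convex functions: primal-dual relations, Journal of Convex Analysis, 3 (1996) 255–268.

[13] P. Mattila: Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, 1995.

[14] R.T. Rockafellar: Convex Analysis, Princeton University Press, 1970.

[15] M. Sion: On general minimax theorems, Pacific Journal of Mathematics, 8 (1958) 171–176.
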